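# Tight conditional time bounds for the interval min-max regret versions of min cut problems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the time needed to solve the min-max regret versions of min cut and min *s*-*t* cut with interval weights. Aissi, Bazgan and Vanderpooten solved the first problem in time $O(mn^5+n^6\log m)$ on graphs with $n$ vertices and $m$ edges, and proved the second strongly *NP*-hard. We sharpen both results. For min cut, we give a randomized algorithm that finds an optimal solution with high probability in time $\widetilde O(mn^2)$. Under the $\forall\forall\exists$ orthogonal vectors hypothesis, its exponent is optimal on sparse graphs: time $O(n^{3-\varepsilon})$ is impossible even when $m=O(n)$. For min *s*-*t* cut with $u$ uncertain edges, the strong exponential time hypothesis excludes time $(2-\varepsilon)^u n^{O(1)}$. Under this hypothesis, the known enumeration of the $2^u$ extreme scenarios therefore has the optimal base.

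**Keywords:** min-max regret, interval data, min cut, min *s*-*t* cut, random contraction, fine-grained complexity.

## 1 Introduction

The weights of an optimization problem are often known only to lie in given intervals. A choice of one value in each interval is a *scenario*, and the *regret* of a solution in a scenario is the amount by which its value exceeds the optimum of that scenario. The min-max regret version of the problem asks for a solution whose largest regret is as small as possible.

This version is *NP*-hard for many polynomial problems, including shortest path, spanning tree and assignment (see the survey [2]). Two general methods apply when the underlying problem is polynomial. Averbakh and Lebedev [3] obtain an exact solution from the $2^u$ extreme scenarios, where $u$ is the number of non-degenerate intervals. Kasperski and Zieliński [12] obtain a 2-approximation from the midpoint scenario. The same authors recently proved inapproximability bounds for linear programming, assignment and spanning tree [13].

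Cut problems were classified by Aissi, Bazgan and Vanderpooten [1, Th. 7 and 8]. The min-max regret version of min *s*-*t* cut is strongly *NP*-hard, while that of min cut can be solved in time $O(mn^5+n^6\log m)$. Their algorithm lists the $O(n^4)$ cuts that are within a factor 2 of the minimum when all weights are at their upper bounds. It then evaluates each of them by a minimum cut computation. With the near-linear algorithms of Karger [10] or of Henzinger, Li, Rao and Wang [7], this takes time $\widetilde O(mn^4)$, where $\widetilde O$ hides logarithmic factors. We know of no better published bound, and of no published lower bound for this problem.

We improve both sides of this classification. Our main result is a Monte Carlo algorithm for min-max regret min cut that evaluates only $\widetilde O(n^2)$ cuts and runs in time $\widetilde O(mn^2)$. We also prove that graphs with $O(n)$ edges admit no $O(n^{3-\varepsilon})$ algorithm under the $\forall\forall\exists$-OV hypothesis of Bringmann and Ray Chaudhury [4], and no $O(n^{2-\varepsilon})$ algorithm under the strong exponential time hypothesis (SETH).

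For min-max regret min *s*-*t* cut, we give a reduction from satisfiability that uses one uncertain edge per variable, plus one more. It shows that, under SETH, the base 2 in the bound of Averbakh and Lebedev cannot be lowered.

Section 2 contains the notation and the known results that we use. Min *s*-*t* cut is treated in Section 3 and min cut in Section 4. Section 5 summarizes the bounds and lists the questions they leave open.

## 2 Preliminaries

Let $G=(V,E)$ be a connected undirected graph with $n$ vertices and $m$ edges. Each edge $e$ has an interval $[\underline w_e,\overline w_e]$ with nonnegative rational bounds. The edge is *uncertain* if $\underline w_e<\overline w_e$. An edge *of weight* $c$ has the interval $[c,c]$. Parallel edges can be merged by adding their bounds, so we assume $m\le n^2$.

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one endpoint in $X$. It is a *cut* if $\emptyset\ne X\ne V$, and an *s-t cut* if $s\in X$ and $t\notin X$. For a scenario $w$ and $F\subseteq E$, we write $w(F)=\sum_{e\in F}w_e$. We call $\overline w(F)$ the *upper value* of $F$.

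Let $val^*(w)$ be the minimum value in scenario $w$ of a feasible solution, which is a cut or an *s*-*t* cut according to the problem. The *maximum regret* of a feasible solution $C$ is $R_{max}(C)=\max_w\{w(C)-val^*(w)\}$.

Let $w^C$ be the scenario equal to $\overline w$ on $C$ and to $\underline w$ elsewhere. It maximizes $w(C)-w(C')$ for every $C'$. This gives the standard formula

$$R_{max}(C)=\overline w(C)-val^*(w^C)=\max_{C'}\{\overline w(C\setminus C')-\underline w(C'\setminus C)\},\tag{1}$$

where $C'$ ranges over the feasible solutions. We study the following problems.

INTERVAL MIN-MAX REGRET MIN CUT
**Input:** A connected undirected graph with an interval on each edge.
**Output:** A cut of smallest maximum regret.

INTERVAL MIN-MAX REGRET MIN *s*-*t* CUT
**Input:** A connected undirected graph with an interval on each edge, and two vertices $s,t$.
**Output:** An *s*-*t* cut of smallest maximum regret.

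Arithmetic operations have unit cost. *With high probability* means with probability at least $1-n^{-c}$, for any prescribed constant $c$. Our algorithm uses three known facts about a graph with nonnegative weights $w$ and minimum cut value $\lambda$.

* **(F1)** A minimum cut can be found with high probability in time $O(m\log^3n)$ [10].
* **(F2)** There are $O(n^2)$ cuts of value strictly less than $3\lambda/2$ [8].
* **(F3)** A *tree packing* gives nonnegative coefficients to spanning trees so that the trees containing any edge $e$ have total coefficient at most $w_e$. Its *value* is the sum of all coefficients. A packing of value at least $\lambda/2$ exists [14, 16]. One of value at least $2\lambda/5$ can be found with $O(m\log m)$ minimum spanning tree computations, by the fractional packing algorithm of [5].

The lower bounds start from $k$-SAT and from the next problem, in which $\langle a,b,z\rangle=\sum_q a_qb_qz_q$.

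$\forall\forall\exists$-OV
**Input:** Three lists $A,B,Z$, each of $N$ vectors in $\{0,1\}^d$.
**Question:** For all $a\in A$ and $b\in B$, is there $z\in Z$ with $\langle a,b,z\rangle=0$?

The *$\forall\forall\exists$-OV hypothesis* [4] states that this problem cannot be solved in time $N^{3-\varepsilon}d^{O(1)}$ for any $\varepsilon>0$. *SETH* [9] states that, for every $\varepsilon>0$, there is a $k$ such that $k$-SAT on $r$ variables cannot be solved in time $(2-\varepsilon)^r r^{O(1)}$. By a result of Williams [17], SETH excludes time $N^{2-\varepsilon}d^{O(1)}$ for deciding whether two lists $A,B$ of $N$ vectors in $\{0,1\}^d$ contain orthogonal vectors $a\in A$, $b\in B$.

Our reductions are deterministic. The lower bounds therefore cover bounded-error randomized algorithms whenever the hypotheses are assumed for such algorithms.

## 3 Min *s*-*t* cut

The method of Averbakh and Lebedev solves this problem in time $2^un^{O(1)}$ (see [3] and [1, Sec. 4.2]). The following theorem gives a matching lower bound. Its proof uses the classical representation of a negative monomial by a cut gadget, which goes back to Rhys [15]. The regret criterion allows us to obtain positive monomials as well.

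**Theorem 1** *Under SETH, there is no $\varepsilon>0$ for which* INTERVAL MIN-MAX REGRET MIN *s*-*t* CUT *can be solved in time $(2-\varepsilon)^un^{O(1)}$, where $u$ is the number of uncertain edges. This holds even if all uncertain edges are incident to $s$ and all interval bounds are polynomially bounded integers.*

**Proof:** Take a $k$-SAT formula on variables $x_1,\dots,x_r$, without repeated clauses and without repeated variables inside a clause. Introduce one more variable $x_0$. For $x=(x_0,\dots,x_r)\in\{0,1\}^{r+1}$, let $\bar x$ be the complementary vector, and let $sat(x)$ be the number of clauses satisfied by $x_1,\dots,x_r$.

The indicator of a clause is 1 minus a product of at most $k$ factors of the form $x_i$ or $1-x_i$. Expanding these products gives

$$p(x):=-x_0\,sat(x)=\sum_{j=1}^J\sigma_j\prod_{i\in S_j}x_i,$$

where $\sigma_j\in\{-1,1\}$ and $0\in S_j\subseteq\{0,\dots,r\}$. Terms may repeat, and each clause produces at most $2^k+1$ of them.

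We first build a graph $H$ without uncertain edges, on the vertices $s,t,v_0,\dots,v_r,y_1,\dots,y_J$. Term $j$ contributes the following edges:

* if $\sigma_j=-1$, edges $(s,v_i)$ and $(y_j,v_i)$ of weight 1 for each $i\in S_j$, and an edge $(y_j,t)$ of weight $|S_j|-1$;
* if $\sigma_j=1$, the same edges with $s$ and $t$ exchanged.

Let $\Delta$ be the total weight of $H$. The instance $G$ is obtained by adding, for $i=0,\dots,r$, an edge $(s,v_i)$ with interval $[0,2\Delta]$ and an edge $(v_i,t)$ of weight $\Delta$. We keep parallel edges separate in the analysis. The instance has $u=r+1$, satisfies the stated restrictions, and is constructed in polynomial time for fixed $k$.

The *pattern* of an *s*-*t* cut $C$ is the vector $x$ such that $x_i=1$ exactly when $v_i$ is on the side of $s$. Let $h(C)$ be the weight of the edges of $H$ in $C$. Let $f(x)$ be the minimum of $h(C)$ over the cuts with pattern $x$. We first show that

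$$f(x)-f(\bar x)=p(x)-p(\bar x).\tag{2}$$

Take a term with $\sigma_j=-1$, and let $\ell$ be the number of indices $i\in S_j$ with $x_i=0$. Its edges contribute $|S_j|$ if $y_j$ is on the side of $t$, and $|S_j|-1+2\ell$ otherwise. The smaller of these numbers is $|S_j|-\prod_{i\in S_j}x_i$. The case $\sigma_j=1$ is symmetric, and the vertices $y_j$ can be placed independently. Hence

$$f(x)=\sum_j|S_j|-\sum_{j:\,\sigma_j=-1}\ \prod_{i\in S_j}x_i-\sum_{j:\,\sigma_j=1}\ \prod_{i\in S_j}\bar x_i,$$

which implies (2).

Now let $C$ and $C'$ have patterns $x$ and $x'$. In the last expression of (1), the edges of $H$ contribute $h(C)-h(C')$. The two edges added at $v_i$ contribute

* $0$ if $x_i=x'_i$;
* $2\Delta-\Delta=\Delta$ if $x_i=0$ and $x'_i=1$;
* $\Delta-0=\Delta$ if $x_i=1$ and $x'_i=0$.

Therefore

$$R_{max}(C)=h(C)+\max_{x'}\big\{\Delta\,|\{i:x_i\ne x'_i\}|-f(x')\big\}.$$

Since $0\le f\le\Delta$, the maximum is attained at $x'=\bar x$. By (2), the smallest maximum regret of a cut with pattern $x$ is

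$$(r+1)\Delta+p(x)-p(\bar x)=\begin{cases}(r+1)\Delta-sat(x)&\text{if }x_0=1,\\(r+1)\Delta+sat(\bar x)&\text{if }x_0=0.\end{cases}$$

The optimal value of $G$ is thus $(r+1)\Delta-\max_x sat(x)$. Given an optimal cut, this value follows from one minimum *s*-*t* cut computation. An algorithm running in time $(2-\varepsilon)^un^{O(1)}$ would then solve $k$-SAT in time $(2-\varepsilon)^rr^{O(1)}$ for every $k$, contradicting SETH. $\square$

## 4 Min cut

We give the algorithm in Section 4.1 and the lower bounds in Section 4.2.

### 4.1 Upper bound

It is shown in [1] that every optimal cut has upper value at most $2\,val^*(\overline w)$. The factor 2 cannot be reduced. On a path with two edges of intervals $[1,1]$ and $[0,2-\varepsilon]$, the second edge is the only optimal cut. Moreover, there may already be $\Theta(n^3)$ cuts of upper value $\frac32val^*(\overline w)$, as in a graph formed by three long paths between two vertices. A threshold on upper values is thus not enough to select $\widetilde O(n^2)$ candidates.

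We also use a minimum cut $D$ of the *lower* scenario. Optimal cuts of large upper value will be found by random contraction, with the edges of $D$ contracted at a much smaller rate than the others. Random contraction is due to Karger and to Karger and Stein (see [11]), and its analysis in continuous time is used, for example, in [6]. Listing small cuts from a tree packing is Karger's technique [10]. What is new here is the use of two rates determined by $D$, together with Property 3 below.

**Theorem 2** INTERVAL MIN-MAX REGRET MIN CUT *can be solved with high probability by a randomized algorithm running in time $O(mn^2\log^8n)$.*

**Proof:** If $val^*(\overline w)=0$, a cut of upper value 0 has maximum regret 0 and is optimal. Otherwise, scale the intervals so that $val^*(\overline w)=1$. Call a cut *light* if its upper value is less than $3/2$, and *heavy* otherwise.

Compute a minimum cut $D=\delta(V_1)$ in scenario $\underline w$, and put $V_2=V\setminus V_1$ and $\mu=\underline w(D)$. Define

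$$\eta=\frac1{5+\ln n},\qquad\kappa=\frac{1-\eta}2,\qquad\alpha=\frac1\kappa\ln\frac n\eta,\qquad\beta=2\ln\frac1{2\eta}.$$

Then $\eta\le1/5$, $2/5\le\kappa<1/2$ and $\alpha\ge\beta>0$. The algorithm has three stages.

1. Compute a tree packing of value at least $2/5$ for $\overline w$. Draw $O(\log n)$ trees independently, with probabilities proportional to their coefficients. For each tree drawn, list the light cuts that contain at most three of its edges.

2. Perform $O(n^2\log^5n)$ independent *trials*. In a trial, select each edge $e$ independently, with probability $1-\exp(-\alpha\overline w_e)$ if $e\notin D$ and $1-\exp(-\beta\overline w_e)$ if $e\in D$. Put each connected component of the selected spanning subgraph into a set $X$, independently with probability $1/2$. If $\emptyset\ne X\ne V$, list $\delta(X)$.

3. Evaluate every listed cut by (1) and (F1), and return one of smallest maximum regret.

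*Running time.* By (F3), the packing takes time $O(m^2\log^2n)$. Consider a tree $T$ drawn in Stage 1 and root it. For $e\in T$, let $\chi_e$ be the indicator vector of the vertices below $e$.

Every nonempty $F\subseteq T$ determines exactly one cut $C$ with $C\cap T=F$. One side of this cut has indicator vector $\chi=\sum_{e\in F}(-1)^{\ell(e)}\chi_e$, where $\ell(e)$ is the number of edges of $F$ strictly above $e$. Its upper value is $L(\chi,\chi)$, where $L$ is the bilinear form

$$L(x,y)=\sum_{(i,j)\in E}\overline w_{ij}(x_i-x_j)(y_i-y_j).$$

We tabulate all numbers $L(\chi_e,\chi_{e'})$ in time $O(mn^2)$. Each of the $O(n^3)$ sets $F$ with $|F|\le3$ can then be tested in constant time. By (F2), only $O(n^2)$ of them give light cuts, and each of these cuts is written out in time $O(m)$.

A trial takes time $O(m)$. Its selection probabilities need only be computed to $O(\log n)$ bits, since this changes the distribution of the whole execution by at most $n^{-c}$ in total variation. Stage 3 evaluates $O(n^2\log^5n)$ cuts, each in time $O(m\log^3n)$, and dominates the running time.

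*Correctness.* With high probability, all minimum cut computations are correct. It remains to show that any fixed optimal cut $C$ is listed with high probability. We establish three properties.

**Property 1.** *Stage 1 lists any given light cut with high probability.*

By the packing constraints, the expected number of edges that a drawn tree shares with a light cut is less than $(3/2)/(2/5)=15/4$. By Markov's inequality, this number is at most 3 with probability at least $1/16$. Hence $O(\log n)$ draws suffice.

**Property 2.** *Every optimal cut $C$ satisfies*

$$\overline w(C)+\mu\le2,\qquad\overline w(C\setminus D)\le1,\qquad val^*(w^C)\ge\overline w(C)-1.\tag{3}$$

A minimum cut of $\overline w$ has value at most 1 in every scenario, and every scenario has optimum at least $\mu$. Thus $R_{max}(C)\le1-\mu$. The three inequalities follow, respectively, from

$$R_{max}(C)\ge\overline w(C)-1,\qquad R_{max}(C)\ge\overline w(C\setminus D)-\mu,\qquad R_{max}(C)=\overline w(C)-val^*(w^C).$$

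The first relation uses scenario $\overline w$, the second is (1) with $C'=D$, and the third is (1).

**Property 3.** *Let $C$ be a heavy optimal cut. In a trial, the graph on $V$ formed by the selected edges outside $C$ has at most 10 components in expectation.*

Let $E_0=E\setminus(C\cup D)$. For $X\subseteq V$, put

$$a(X)=\overline w(\delta(X)\cap E_0),\qquad b(X)=\overline w(\delta(X)\cap(D\setminus C)),\qquad r(X)=\sum_{v\in X}w^C\big(\delta(\{v\})\cap(C\cup D)\big).$$

The function $r$ is additive on disjoint sets, and $r(X)\ge w^C(\delta(X)\cap(C\cup D))$. By (3),

$$r(V)=2\big(\overline w(C)+\underline w(D\setminus C)\big)\le4.\tag{4}$$

Call a nonempty set *pure* if it is contained in $V_1$ or in $V_2$, and *mixed* otherwise. If $X$ is pure, then $\delta(X)$ is a cut. Since $C$ is heavy, (3) gives $val^*(w^C)\ge1/2$. Evaluating $\delta(X)$ in the scenarios $\overline w$ and $w^C$, we obtain

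$$1\le\overline w(\delta(X))\le a(X)+b(X)+r(X),\qquad\tfrac12\le w^C(\delta(X))\le a(X)+r(X).$$

Hence

$$a(X)\ge\max\{\tfrac12,\,1-b(X)\}-r(X)\qquad\text{for every pure }X.\tag{5}$$

No edge of $E_0$ joins $V_1$ to $V_2$, so $a(X)=a(X\cap V_1)+a(X\cap V_2)$. Applying (5) to both parts gives

$$a(X)\ge1-r(X)\qquad\text{for every mixed }X.\tag{6}$$

We now generate the selected edges in continuous time. Let $D'$ be the set of selected edges of $D\setminus C$. Independently, let each $e\in E_0$ arrive at an exponentially distributed time of rate $\overline w_e$. An edge of rate 0 never arrives. Let $H_\tau$ be the graph on $V$ formed by the edges that have arrived by time $\tau$, and let $G_\tau$ be $H_\tau$ with $D'$ added. The graph in Property 3 has the distribution of $G_\alpha$.

Let $y(\tau)$ be the expected number of components of $G_\tau$, and $p(\tau)$ the expected number of its pure components. Since $H_\tau$ is a finite Markov chain, every function $\Phi$ of its state satisfies

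$$\frac{d}{d\tau}\,\mathbb E\,\Phi(H_\tau)=\mathbb E\sum_{e\in E_0}\overline w_e\big(\Phi(H_\tau+e)-\Phi(H_\tau)\big).\tag{7}$$

We first bound $p$. All components of $H_\tau$ are pure. The pure components of $G_\tau$ are exactly the components of $H_\tau$ that are incident to no edge of $D'$. With $\varphi(X)=\exp(-\beta b(X))$, it follows that

$$p(\tau)=\mathbb E\sum_X\varphi(X),$$

where $X$ ranges over the components of $H_\tau$.

Suppose that an edge of $E_0$ merges components $X$ and $Y$ of $H_\tau$. They lie on the same side of $D$, so $b(X\cup Y)=b(X)+b(Y)$. The sum therefore decreases by

$$\varphi(X)+\varphi(Y)-\varphi(X)\varphi(Y)\ \ge\ \varphi(X)\Big(1-\frac{\varphi(X)}2\Big)+\varphi(Y)\Big(1-\frac{\varphi(Y)}2\Big).$$

By (7),

$$p'(\tau)\le-\mathbb E\sum_Xa(X)\,\varphi(X)\Big(1-\frac{\varphi(X)}2\Big).\tag{8}$$

For every real $b\ge0$, we have

$$\max\{\tfrac12,\,1-b\}\,\big(1-\tfrac12\exp(-\beta b)\big)\ge\kappa.\tag{9}$$

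Indeed, the left side equals $1/2$ at $b=0$, equals $\kappa$ at $b=1/2$, and increases for $b\ge1/2$. On $[0,1/2]$ it is a product of two positive concave functions. Its logarithm is then concave, so its minimum on this interval is attained at an endpoint.

By (5), (9) and $0\le\varphi(1-\varphi/2)\le1/2$, each term of the sum in (8) is at least $\kappa\varphi(X)-r(X)/2$. With (4), this yields $p'\le-\kappa p+2$. Since $p(0)\le n$ and $2/\kappa\le5$, integration gives

$$p(\tau)\le n\exp(-\kappa\tau)+5.\tag{10}$$

We next bound $y$. Applying (7) conditionally on $D'$, we get $y'(\tau)=-\frac12\mathbb E\sum_Xa(X)$, where $X$ now ranges over the components of $G_\tau$. Keeping only the mixed components and using (6), (4) and (10), we obtain

$$y'(\tau)\le-\tfrac12\big(y(\tau)-p(\tau)-4\big)\le-\tfrac12y(\tau)+\tfrac12\big(n\exp(-\kappa\tau)+9\big).$$

Let $z(\tau)=(n/\eta)\exp(-\kappa\tau)+9$. As $1/2-\kappa=\eta/2$, we have $z'=-\frac12z+\frac12(n\exp(-\kappa\tau)+9)$. Thus $\exp(\tau/2)(y(\tau)-z(\tau))$ is nonincreasing. It is negative at $\tau=0$, because $y(0)\le n$. Consequently $y(\alpha)\le z(\alpha)=10$, which proves Property 3.

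We can now finish the proof. If $C$ is light, Property 1 applies. Suppose that $C$ is heavy. By (3), a trial selects no edge of $C$ with probability

$$\exp\big(-(\alpha-\beta)\,\overline w(C\setminus D)-\beta\,\overline w(C)\big)\ge\exp(-\alpha-\beta).$$

This event is independent of the selection outside $C$. Conditioned on it, each component lies on one side of $C$, and the number $M$ of components has expectation at most 10 by Property 3. By Jensen's inequality, the trial then lists $C$ with probability at least $\mathbb E\,2^{-M}\ge2^{-10}$.

Finally, $\exp(\beta)=1/(4\eta^2)$. Since $1/\kappa\le2+5\eta/2$ and $\eta\ln(n/\eta)\le2$, we also have $\exp(\alpha)\le\exp(5)\,(n/\eta)^2$. One trial therefore lists $C$ with probability

$$\Omega\Big(\frac{\eta^4}{n^2}\Big)=\Omega\Big(\frac1{n^2\log^4n}\Big),\tag{11}$$

and Stage 2 lists it with high probability. $\square$

The proof also bounds the number of optimal solutions. The bound is tight up to its logarithmic factor, since a cycle with unit weights has $\binom n2$ optimal cuts.

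**Corollary 1** *An instance of* INTERVAL MIN-MAX REGRET MIN CUT *with $val^*(\overline w)>0$ has $O(n^2\log^4n)$ optimal cuts. All of them can be found with high probability in time $\widetilde O(mn^2)$.*

**Proof:** There are $O(n^2)$ light cuts by (F2). A trial lists at most one cut, so (11) bounds the number of heavy optimal cuts by $O(n^2\log^4n)$. By a union bound, the algorithm lists all optimal cuts with high probability. $\square$

### 4.2 Lower bound

On sparse graphs, the algorithm examines about $n^2$ cuts and spends about linear time on each. The next reduction accounts for both factors. Choosing a cut corresponds to choosing two vectors, and evaluating its regret corresponds to searching a third list.

**Theorem 3** *Let $\varepsilon>0$. Even on graphs with $O(n)$ edges and integer interval bounds of value $O(n^2)$,* INTERVAL MIN-MAX REGRET MIN CUT *cannot be solved*

1. *in time $O(n^{3-\varepsilon})$, under the $\forall\forall\exists$-OV hypothesis;*
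2. *in time $O(n^{2-\varepsilon})$, under SETH.*

**Proof:** We may assume $\varepsilon<1$. Let $A$, $B$ and $Z=(z^1,\dots,z^N)$ be lists of $N\ge2$ vectors in $\{0,1\}^d$. We construct an instance whose optimal solutions determine

$$\theta=\max_{a\in A,\,b\in B}\ \min_{z\in Z}\ \langle a,b,z\rangle.$$

Write $|z|$ for the number of ones in $z$, and put

$$T=\sum_{k=1}^N|z^k|,\qquad P=(N+2)d,\qquad K=2P+1,\qquad W=(6d+5)K.$$

We start with an auxiliary weighted graph $F$. Its vertices are $p_1,\dots,p_{N-1}$ and the $4d+4$ *terminals*

$$Q=\{s,t,g,h\}\cup\{x_q,x'_q,y_q,y'_q:q=1,\dots,d\}.$$

With $p_0=s$ and $p_N=t$, its edges are

* $(p_{k-1},p_k)$, of weight $P+|z^k|$, for $k=1,\dots,N$;
* $(x_q,p_k)$ and $(x'_q,p_{k-1})$, of weight 1, whenever $z^k_q=1$.

Each vector of $A$ or $B$ defines a set of $2d+1$ pairs of terminals:

* For $a\in A$, take $(g,s)$. For each $q$, add $(y_q,s)$ and $(y'_q,t)$ if $a_q=1$, and add $(y_q,t)$ and $(y'_q,s)$ if $a_q=0$.
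* For $b\in B$, take $(h,s)$. For each $q$, add $(x_q,y_q)$ and $(x'_q,y'_q)$ if $b_q=1$, and add $(x_q,t)$ and $(x'_q,s)$ if $b_q=0$.

Denote these sets by $\Pi_1,\dots,\Pi_{2N}$.

The instance $G$ has $2N$ *layers*, indexed modulo $2N$. Layer $i$ contains a copy $v^i$ of every terminal $v$. Layer 0 also contains $p_1,\dots,p_{N-1}$ and carries the edges of $F$, with their weights. The other edges are as follows:

* for $i=1,\dots,2N$ and $v\in Q$, a *rail* $(v^{i-1},v^i)$ of weight $K$;
* for $i=1,\dots,2N$ and $(v_1,v_2)\in\Pi_i$, a *switch* $(v_1^{i-1},v_2^i)$ with interval $[0,K]$;
* in every layer $i$, a *tie* with interval $[0,4W]$ from $g^i$ to each other vertex of the layer.

The rails and switches between layers $i-1$ and $i$ form *link* $i$. Every link has upper value $W$. The graph $G$ is connected, has $n=\Theta(Nd)$ vertices and $O(n)$ edges, and is built in time $O(Nd)$. Its interval bounds are at most $4W=O(n^2)$.

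For $i\ne j$, let $F_{ij}$ be obtained from $F$ by identifying the two terminals of every pair in $\Pi_i\cup\Pi_j$. Let $\lambda_{ij}$ be its minimum cut value, which is 0 if it is disconnected. We first show that

$$\lambda_{ij}=\begin{cases}P+T+2\min_{z\in Z}\langle a,b,z\rangle&\text{if the two sets come from }a\in A\text{ and }b\in B,\\0&\text{if they come from the same list.}\end{cases}\tag{12}$$

In the second case, $g$ or $h$ remains an isolated vertex. In the first case, the terminals fall into exactly two classes, that of $s$ and that of $t$. The vertices of $F_{ij}$ are then $p_0,\dots,p_N$.

Consider the cut $\delta(\{p_0,\dots,p_{k-1}\})$ and a coordinate $q$, and put $T_q=\sum_\ell z^\ell_q$. There are two cases.

1. If $a_qb_q=1$, then $x_q$ is identified with $s$ and $x'_q$ with $t$. Their edges contribute $\sum_{\ell\ge k}z_q^\ell+\sum_{\ell\le k}z_q^\ell=T_q+z_q^k$.
2. If $a_qb_q=0$, then $x_q$ is identified with $t$ and $x'_q$ with $s$. Their edges contribute $\sum_{\ell<k}z_q^\ell+\sum_{\ell>k}z_q^\ell=T_q-z_q^k$.

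Adding the edge $(p_{k-1},p_k)$, we find that this cut has value $P+T+2\langle a,b,z^k\rangle\le2P$. Every other cut contains at least two of the path edges and has value at least $2P$. This proves (12), and shows that $\lambda_{ij}<K$ in all cases.

We now compute the regrets in $G$. For $i\ne j$, links $i$ and $j$ together form a cut $C_{ij}$ of upper value $2W$. A cut that contains no tie splits no layer, so it consists of an even number of whole links. Every cut other than the $C_{ij}$ thus has upper value at least $4W$. Its regret in scenario $\overline w$ is at least $2W$.

In scenario $w^{C_{ij}}$, all rails and the switches of links $i$ and $j$ have weight $K$. The ties and the remaining switches have weight 0. A cut avoids the rails and the switches of links $i$ and $j$ exactly when it keeps all copies of each terminal together and separates no pair of $\Pi_i\cup\Pi_j$. Such cuts correspond to the bipartitions of $F_{ij}$, with the same values. All other cuts have value at least $K>\lambda_{ij}$. By (1),

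$$R_{max}(C_{ij})=2W-\lambda_{ij}.$$

By (12), the optimal value of $G$ is $2W-P-T-2\theta<2W$. Every optimal cut is therefore a cut $C_{ij}$ whose vectors $a\in A$ and $b\in B$ attain $\theta$. From such a cut, $\theta$ is computed in time $O(Nd)$.

The $\forall\forall\exists$-OV instance is positive exactly when $\theta=0$. An $O(n^{3-\varepsilon})$ algorithm would decide it in time $O((Nd)^{3-\varepsilon})$, which proves the first statement.

For the second statement, start from two lists of $N$ vectors in $\{0,1\}^d$. Replace each $a$ in the first by $\hat a=(\mathbf 1-a,\mathbf 1)$, and each $b$ in the second by $\hat b=(\mathbf 1,\mathbf 1-b)$. For $q=1,\dots,d$, let $z^q\in\{0,1\}^{2d}$ have ones exactly in positions $q$ and $d+q$. Repeat vectors so that all three lists have length $\max\{N,d\}$.

The number $\langle\hat a,\hat b,z^q\rangle=2-a_q-b_q$ is positive exactly when $a_qb_q=0$. Hence $\theta>0$ exactly when the original lists contain an orthogonal pair. An $O(n^{2-\varepsilon})$ algorithm would decide this in time $N^{2-\varepsilon}d^{O(1)}$, contradicting SETH by [17]. $\square$

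## 5 Conclusions

Table 1 compares our bounds with the earlier ones. Under the stated hypotheses, assumed for randomized algorithms, the optimal exponent for min-max regret min cut on sparse graphs is 3. For min-max regret min *s*-*t* cut, the optimal base in the number of uncertain edges is 2.

| | **min cut** | **min *s*-*t* cut** |
|---|---|---|
| Earlier upper bound | $O(mn^5+n^6\log m)$ [1]; $\widetilde O(mn^4)$ using [7, 10] | $2^un^{O(1)}$ [3] |
| Earlier hardness | none known to us | strongly *NP*-hard [1] |
| New upper bound | $\widetilde O(mn^2)$, randomized | none |
| Excluded under SETH | $O(n^{2-\varepsilon})$ for $m=O(n)$ | $(2-\varepsilon)^un^{O(1)}$ |
| Excluded under $\forall\forall\exists$-OV | $O(n^{3-\varepsilon})$ for $m=O(n)$ | not considered |

Table 1: Time bounds for the interval min-max regret versions of min cut and min *s*-*t* cut

Three questions on min cut are left open. The algorithm of [1] is deterministic, and we do not know whether time $\widetilde O(mn^2)$ can be reached without randomness. Our bounds match only on sparse graphs, and on dense graphs they leave a gap between $n^3$ and $n^4$. Finally, the $\forall\forall\exists$-OV hypothesis is not known to follow from SETH, so it would be useful to base the cubic lower bound on a more established assumption.
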